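# Why Projectors Prevent Dimensional Collapse: Residual Networks Keep What the Loss Does Not Read

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning without a projector suffers dimensional collapse. DirectCLR avoids it by showing the loss only a fixed sub-vector of the representation, and the unread coordinates turn out to be useful. We explain both effects in deep nonlinear networks.

First, consider any residual encoder whose blocks read and write the residual stream linearly. At every stationary point with weight decay, an unread direction can vanish at the output only if no block uses it.

Second, we determine what the unread coordinates contain when the data have a hierarchy of latent variables given by a tanh network and positive pairs depend only on the top level. Take a tanh residual encoder with a sufficiently wide stream that attains the optimal population InfoNCE loss with locally minimal weight norm. Behind a sub-vector, linear or MLP projector, it stores the levels in mutually orthogonal subspaces. When its depth matches the hierarchy, the representation is an injective affine image of all the levels it computes, however wide its blocks are. With ν spare blocks, each level keeps at least a 1/(ν+1) fraction of its dimension, and this is sharp. Without a projector, or without skip connections, only one level survives. We do not prove that training reaches the optimal loss.

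## 1 Introduction

Contrastive methods train an encoder through a projector and then discard the projector (Chen et al., 2020). Jing et al. (2022) connected this practice with *dimensional collapse*. The representation of a ResNet trained without a projector occupies a proper subspace, while with a linear or nonlinear projector it does not.

They also found that the projector need not be trained. Their method, DirectCLR, applies the loss to the first $d_0$ coordinates of the representation. On ImageNet, a linear probe reaches 47.9% on these coordinates and 62.7% on the whole vector. Applying the loss to the whole vector gives 51.5%. Much of the value of the representation therefore lies in coordinates that the loss never sees.

Jing et al. attributed this to the last skip connection, and noted that their linear theory leaves the nonlinear mechanism unexplained. Two questions remain. Why does training not remove what the skip connections carry? And what do the unread coordinates encode?

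Our answer is that a residual network must store intermediate results in order to compute the embedding. A loss that reads the whole representation penalizes whatever is left in storage. Behind a projector this penalty is absent, and erasing costs weight norm, so the intermediate results stay.

Our contributions are as follows.

- For general residual blocks, data and losses, we prove that an unread direction that vanishes at a stationary point with weight decay is unused at every depth (Theorem 1). In a sufficiently wide stream, gradient flow keeps every block's features linearly decodable, uniformly in time (Theorem 2).
- In a hierarchical tanh model, we prove that minimizing the loss without a projector collapses the representation to the top latent level (Theorem 3).
- In the same model, we describe the representation of every optimal, locally norm-minimal network with a projector and a wide stream (Theorem 4, our main result). At matching depth it linearly identifies every level that the encoder computes, even if the loss reads a single coordinate.

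## 2 Related Works

**Theory of projectors.** Bordes et al. (2023) studied the benefit of removing the last layers empirically. Gui et al. (2023) analyzed expansion and shrinkage by linear projectors. Xue et al. (2024) showed that layers before the projector weight features more evenly, in linear and diagonal nonlinear networks. Chaudhry (2026) and Manna et al. (2026) studied how the projector affects the rank of the backbone. The former argues, under assumptions on training, that a linear projector limits this rank to its own. In our model that conclusion holds without skip connections and fails with them.

**Identifiability.** Zimmermann et al. (2021) showed that optimal contrastive embeddings recover the latent variables that govern positive pairs, and von Kügelgen et al. (2021) showed that they isolate invariant content. Our positive pairs and the equality case of Lemma 2 follow this line. Those results concern the vector that the loss reads, whereas Theorem 4 identifies the rest of the representation. Uniqueness of tanh networks was studied by Sussmann (1992), Fefferman (1994) and Vlačić & Bölcskei (2021). We need a version with arbitrary skip connections and derive it from a theorem of Ax (1971). Such uniqueness determines which neurons exist, but not which can be decoded from the final layer.

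**Residual streams and implicit regularization.** The language of blocks reading and writing a shared stream is from Elhage et al. (2021), and the cost of removing intermediate results is a theme of reversible computation (Bennett, 1973). Theorem 2 applies a standard balancedness law (Du et al., 2018) to the whole stream and uses imbalance to bound singular values, as in Min et al. (2021). One step in Theorem 4 uses convexity in the Gram matrix, as in Burer & Monteiro (2005).

## 3 Residual Encoders and Projectors

An encoder with $M$ blocks and stream width $D$ computes

$$h_0=U_0\phi_0(x),\qquad h_l=h_{l-1}+U_l\,\phi_l(V_lh_{l-1}),\qquad r=h_M. \tag{1}$$

We call $r$ the *representation*, the columns of $U_l$ *writes*, and the rows of $V_l$ *reads*. The maps $\phi_l$ are arbitrary and may have their own parameters. In Sections 3 and 4, $x$ may be a whole minibatch, with one column of $h_l$ per view and position. Attention and convolution inside blocks are therefore allowed. Inputs range over a compact set, and all maps are continuous in inputs and parameters. Statements about gradients assume that they are $C^1$.

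The loss $\mathcal L(\theta)$ is the expectation of a function of the *embedding* $z$. We consider three projectors:

- **Sub-vector (DirectCLR):** $z=Pr$, where $P$ selects the first $d_0$ coordinates.
- **Linear:** $z=Wr$.
- **MLP:** $z=W'\tanh(Wr+b)$.

For the last two we put $V_{M+1}=W$ and $d_0=0$. A direction $\xi\in\mathbb R^D$ is *free* if its first $d_0$ coordinates vanish.

The penalty $\Omega(\theta)$ is the sum of the squared Frobenius norms of the $U_l$, the $V_l$ and the projector's trainable matrices. In Sections 3 and 4 it may include any continuous nonnegative penalty on the other parameters. Training with weight decay minimizes $\mathcal L_\lambda=\mathcal L+\lambda\Omega/2$.

A network is **lean** if it is a global minimizer of $\mathcal L$ and a local minimizer of $\Omega$ on the set of such minimizers.

**Lemma 1.** *Suppose that $\mathcal L$ attains its minimum and $\Omega$ has compact sublevel sets. Then the global minimizers of $\mathcal L_\lambda$ lie in a fixed compact set, and their limit points as $\lambda\to0$ are lean.*

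Indeed, let $\theta^*$ have least penalty among the minimizers of $\mathcal L$. Comparison with $\theta^*$ gives $\Omega(\theta_\lambda)\le\Omega(\theta^*)$ and $\mathcal L(\theta_\lambda)\le\mathcal L(\theta^*)+\lambda\Omega(\theta^*)/2$. Every limit point thus minimizes $\mathcal L$ and has least penalty among its minimizers.

## 4 Dimensional Collapse Prevented by Skip Connections

### 4.1 Training with Weight Decay

A skip connection does not by itself preserve a feature, since a later block can subtract it. We show that weight decay never lets a free direction be used and then emptied. Let $\delta_l$ be the back-propagated gradient with respect to $V_lh_{l-1}$, and let $\|\cdot\|$ denote the operator norm.

**Theorem 1 (Used directions survive).** *Suppose that $\theta$ is lean, or is a stationary point of $\mathcal L_\lambda$ with $\lambda>0$. If a free direction satisfies $\xi^\top r=0$ almost surely, then $\xi^\top U_l=0$ and $V_l\xi=0$ for every $l$.*

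*At a stationary point, every free direction and every layer also satisfy*

$$\mathbb E|\xi^\top h_l|^2\le e^{4\sqrt{ab}}\;\mathbb E|\xi^\top r|^2,\qquad a=\sum_{j\ge1}\|\mathbb E\,\phi_j\phi_j^\top\|,\quad b=\lambda^{-2}\sum_{j\ge1}\|\mathbb E\,\delta_j\delta_j^\top\|. \tag{2}$$

See proof in Appendix B.1. The constant in (2) is useful when the gradients are of order $\lambda$. The next statement needs no such condition. Let $w^*$ be the least stream width at which the same blocks attain the minimum loss available at width $D$. It measures the memory that the task requires.

**Corollary 1 (Rank is bounded below by memory).** *Under the assumptions of Lemma 1, there is $c>0$ such that, for all sufficiently small $\lambda$, every global minimizer of $\mathcal L_\lambda$ has at least $w^*-d_0$ eigenvalues of $\mathbb E\,rr^\top$ above $c$.*

To see this, suppose that the free part of a lean representation has rank $\rho$. By Theorem 1, the other free directions can be deleted from the entire network, so $d_0+\rho\ge w^*$. A sequence violating the corollary would have a lean limit point violating this inequality.

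### 4.2 Gradient Flow Dynamics

Without weight decay, a conservation law protects the stream. Let $n_w$ be the total number of writes and $n_r$ the total number of trainable reads.

**Theorem 2 (Every block stays decodable).** *Suppose that $D-d_0\ge n_w+n_r$ and that the initialization has a density. Almost surely there is $\gamma>0$, determined by the initialization, with the following property. At every time along gradient flow on $\mathcal L$, the concatenated features $(\phi_0,\dots,\phi_M)$ are a linear function of the free coordinates of $r$, with operator norm at most $\gamma^{-1/2}$.*

See proof in Appendix B.2. Because the bound is uniform in time, decodability passes to every limit point of training.

## 5 Dimensional Collapse Caused by Removing the Projector

### 5.1 Hierarchical Model

To say what the stream contains, we need a model of the data. Let $x\sim\mu$, where the support of $\mu$ is a compact subset of $\mathbb R^m$ with nonempty interior. For $L\ge1$, define latent variables $y_k\in\mathbb R^{n_k}$ by

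$$s_0=x,\qquad y_k=A_ks_k+c_k\quad(0\le k\le L),\qquad s_k=\tanh(y_{k-1})\quad(1\le k\le L). \tag{3}$$

We make three nondegeneracy assumptions:

- The rows of each $A_k$ are nonzero and distinct up to sign.
- The matrices $A_1,\dots,A_L$ have no zero column.
- $A_L$ has full row rank.

Write $n=n_0+\dots+n_{L-1}$.

Positive pairs depend only on the top level. Given $x$, the positive $x_1$ has density proportional to $\exp(-|y_L(x)-y_L(x_1)|^2/2)$ with respect to $\mu$. The negatives $x_2,\dots,x_N$ are independent draws from $\mu$, with $N\ge2$. We use the unnormalized InfoNCE loss analyzed by Jing et al.:

$$\mathcal L=-\mathbb E\log\frac{\exp(-|z(x)-z(x_1)|^2/2)}{\sum_{j=1}^N\exp(-|z(x)-z(x_j)|^2/2)}. \tag{4}$$

From now on the encoder is

$$h_0=U_0x,\qquad h_l=h_{l-1}+U_l\tanh(V_lh_{l-1}+b_l). \tag{5}$$

Biases are not penalized. We let them range over $[-\infty,\infty]$, so that $\Omega$ has compact sublevel sets. An infinite bias gives a constant unit.

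### 5.2 Optimal Embeddings

Let $\mathcal L^*$ be the loss of the embedding $z=y_L$.

**Lemma 2.** *Every continuous embedding has $\mathcal L\ge\mathcal L^*$. Equality holds exactly when $z=Oy_L+c$ on the support of $\mu$, with $O^\top O=I$. If $\mathcal L\to\mathcal L^*$ along a sequence of embeddings of fixed dimension, then $\min_{O,c}\mathbb E|z-Oy_L-c|^2\to0$.*

See proof in Appendix B.3.

**Theorem 3 (Collapse without a projector).** *Let $z=r$. Suppose that $M\ge L$, that $D\ge n+n_L$, and that block $l$ has at least $n_{l-1}$ units for $l\le L$. Then $\inf\mathcal L=\mathcal L^*$. Along any sequence approaching this infimum,*

$$\min_{O,c}\mathbb E|r-Oy_L-c|^2\to0,$$

*so all but $n_L$ eigenvalues of $\operatorname{Cov}(r)$ tend to zero. This applies in particular to global minimizers of $\mathcal L_\lambda$ as $\lambda\to0$.*

To approach the infimum, store $\varepsilon A_ks_k$ for $k<L$ and $A_Ls_L$ in disjoint coordinates, and scale the reads by $1/\varepsilon$. As $\varepsilon\to0$, the loss tends to $\mathcal L^*$. Comparison with these networks shows that the loss of the regularized minimizers also tends to $\mathcal L^*$. Lemma 2 gives the rest.

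## 6 What DirectCLR Learns

### 6.1 Motivation

By Lemma 2, every projector leads to the same optimal embedding. The loss never asks for $y_0,\dots,y_{L-1}$ at the output. An overparametrized encoder could duplicate these variables, mix them with irrelevant features, or erase them and reuse their space. Theorem 1 counts the surviving directions but does not exclude these possibilities.

### 6.2 Main Result

Put $K=L$ for the sub-vector and linear projectors. Put $K=L-1$ for the MLP projector, which computes the last level itself. Let $\nu=M-K$ be the number of spare blocks.

**Theorem 4 (The representation stores the hierarchy).** *Consider the model (3)–(5) with any of the three projectors. Suppose that the network is large enough to attain $\mathcal L^*$ and that*

$$D\ge 2d_0+2(M+1)n.$$

*Then $\nu\ge0$, and every lean network has a representation*

$$r=\sum_{k=0}^{K}B_ks_k$$

*with the following properties.*

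1. *The levels occupy orthogonal subspaces: $B_j^\top B_k=0$ for $j\ne k$.*
2. *Every level survives: $\operatorname{rank}B_k\ge\operatorname{rank}(A_k)/(\nu+1)$.*
3. *For $k=0$ and $k=K$, we have $\ker B_k=\ker A_k$.*
4. *If $\nu=0$, then $\ker B_k=\ker A_k$ for every $k\le K$. Hence $r$ and $(y_0,\dots,y_K)$ are affine functions of one another, and*

$$\operatorname{rank}\operatorname{Cov}(r)=\sum_{k=0}^K\operatorname{rank}A_k.$$

See proof in Appendix B.4. The condition on $D$ involves neither the input dimension nor the widths of the blocks. By Lemma 1, the theorem covers every limit of global minimizers as weight decay vanishes.

For example, let $n_L=d_0=1$ and $M=L$, and let every $A_k$ have full row rank. DirectCLR then reads one number. Its representation nevertheless has exactly $n_0+\dots+n_L$ dimensions, and a linear probe recovers every latent variable without error. Input directions in $\ker A_0$ are removed entirely. Without a projector, the representation tends to rank one.

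The proof first shows that every unit in use computes one of the true features. It then compares the network with one that gives each level its own subspace, and a backward induction shows that the original subspaces were already orthogonal.

Spare blocks can lower the rank, because they allow a value to be updated in place. Part 2 gives the exact worst case.

**Proposition 1.** *For every $\nu\ge1$ there is an instance of Theorem 4 with $\operatorname{rank}A_1=\nu+1$ in which every optimal network of least norm has $\operatorname{rank}B_1=1$.*

See proof in Appendix B.5. Gradient flow without weight decay avoids this loss of rank, although it may retain irrelevant features.

**Corollary 2 (Recovery by gradient flow).** *In the model (3)–(5), under the assumptions of Theorem 2, almost surely every limit point of gradient flow with loss $\mathcal L^*$ has $y_0,\dots,y_K$ as affine functions of $r$. This holds for any number of spare blocks.*

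Indeed, by Lemma 4 in Appendix A, every coordinate of $s_0,\dots,s_K$ occurs up to sign among the encoder's features. Theorem 2 decodes them.

### 6.3 Ablation Study

The other projectors tested by Jing et al. reduce to the cases above. We can also remove the skip connections.

**Proposition 2.** *Consider the model (3)–(5).*

1. *A square orthogonal projector is equivalent to no projector. A fixed projector with $d_0$ orthonormal rows is equivalent to DirectCLR, up to a rotation of the stream.*
2. *Every global minimizer of $\mathcal L_\lambda$ with a trainable diagonal projector is also one with a square linear projector. In Theorem 4, the linear projector has rank $n_L$.*
3. *Remove the term $h_{l-1}$ from the sum in (5), and consider a lean network with loss $\mathcal L^*$. Then $r$ is an affine function of $y_L$ for the sub-vector and linear projectors, and of $y_{L-1}$ for the MLP projector.*

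See proof in Appendix B.6. Part 2 proves, in this model, the two claims of Jing et al. that a linear projector can be taken diagonal and low-rank.

The table summarizes the limits of global minimizers as $\lambda\to0$, at matching depth. The last column lists the ImageNet accuracies reported by Jing et al.

| Projector | Skip connections | Levels kept | Reported accuracy |
|---|---|---|---|
| none; orthogonal | yes | $y_L$ | 51.5; 52.2 |
| sub-vector; fixed low-rank | yes | $y_0,\dots,y_L$ | 62.7; 62.3 |
| linear; diagonal | yes | $y_0,\dots,y_L$ | 61.1; 60.2 |
| MLP | yes | $y_0,\dots,y_{L-1}$ | 66.5 |
| sub-vector; linear | no | $y_L$ | not tested |
| MLP | no | $y_{L-1}$ | not tested |

The largest gap in accuracy separates the same two groups of projectors as the theory. The comparison is qualitative, since those experiments normalize the embedding and use a ResNet-50, which applies a ReLU to the stream itself.

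## 7 Conclusions

In a residual encoder behind a projector, weight decay does not erase directions that the network uses. In the hierarchical tanh model, a lean encoder with a wide stream stores the latent levels orthogonally, and at matching depth it keeps every level it computes. Both the projector and the skip connections are needed for this.

The identification results concern the population loss and tanh units. Extending them to ReLU networks, and proving that training attains the optimal loss, remain open.

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.
- C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.
- F. Bordes, R. Balestriero, Q. Garrido, A. Bardes, P. Vincent. Guillotine regularization. *TMLR*, 2023.
- S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 2005.
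- F. Chaudhry. The geometry of projection heads: conditioning, invariance, and collapse. arXiv:2605.17180, 2026.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.
- Y. Gui, C. Ma, Y. Zhong. Unraveling projection heads in contrastive learning. arXiv:2306.03335, 2023.
- L. Jing, P. Vincent, Y. LeCun, Y. Tian. Understanding dimensional collapse in contrastive self-supervised learning. *ICLR*, 2022.
- S. Manna, P. Mandal, U. Pal, S. Bhattacharya. On the role of the projector in contrastive self-supervised learning. arXiv:2609.26334, 2026.
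- H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 2021.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Y. Xue, E. Gan, J. Ni, S. Joshi, B. Mirzasoleiman. Investigating the benefits of projection head for representation learning. *ICLR*, 2024.
- R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

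## A Useful Lemmas

We use the following case of Ax (1971, Theorem 3). *If real-analytic functions $g_1,\dots,g_p$ on $\mathbb R^m$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_p,e^{g_1},\dots,e^{g_p})\ge p+\operatorname{rank}(\partial_jg_i),$$

*where the rank is the generic rank of the Jacobian.*

**Lemma 3 (Independence of units).** *Let $f_1,\dots,f_q$ be functions on $\mathbb R^m$ such that each $f_i$ is an affine combination of $x$ and $\tanh f_1,\dots,\tanh f_{i-1}$. Among the nonconstant $f_i$, keep one from each class of functions that agree up to sign. Then $1$, the coordinates of $x$, and the corresponding $\tanh f_i$ are linearly independent on every nonempty open set.*

*Proof.* By analyticity, a relation on an open set holds everywhere. Modulo constants, the functions $2f_i$ generate a finitely generated torsion-free abelian group. Choose a basis $g_1,\dots,g_p$ consisting of integer combinations of them. Then

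$$2f_i=\langle a_i,g\rangle+\beta_i,\qquad a_i\in\mathbb Z^p,\ \beta_i\in\mathbb R.$$

Put $Y_j=e^{g_j}$. Each $\tanh f_i$ is a rational function of $Y$, so each $g_j$ lies in $\mathbb R(x,Y)$.

Choose real numbers $\tau_j$ such that $g_1,\dots,g_p,\tau_1x_1,\dots,\tau_mx_m$ remain independent over $\mathbb Q$ modulo constants. Only countably many values are excluded at each choice. The Jacobian has rank $m$, so Ax's theorem gives transcendence degree at least $p+2m$. The field in question is generated by the $p+2m$ functions $x_j$, $Y_j$ and $e^{\tau_jx_j}$. They are therefore algebraically independent.

A linear relation among the functions in the lemma is thus an identity in independent variables $x\in\mathbb R^m$ and $Y\in(0,\infty)^p$. In particular, the coefficients of $x$ vanish. Choose $\omega\in\mathbb R^p$ orthogonal to none of the nonzero vectors $a_i$ and $a_i\pm a_j$, and substitute $Y_j=e^{t\omega_j}$. After changes of sign, the relation reads

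$$\sum_i\alpha_i\tanh\frac{w_it+\beta_i}{2}=\text{const},$$

with $w_i>0$ and distinct pairs $(w_i,\beta_i)$. Suppose that some $\alpha_i\ne0$, and take such an index with $w_i$ largest. Its term has a pole at $t=(\pi\sqrt{-1}-\beta_i)/w_i$. No other term with a nonzero coefficient has a pole there, which is a contradiction. ∎

**Lemma 4 (The true features occur).** *The constant $1$ and the coordinates of $s_0,\dots,s_L$ are linearly independent. In any network with loss $\mathcal L^*$, each coordinate of $s_1,\dots,s_L$ is, up to sign, the activation of a unit. For levels $k\le K$, this unit can be taken in the encoder.*

*Proof.* Suppose that $1,s_0,\dots,s_k$ are independent, as they are for $k=0$. By the assumption on rows, the coordinates of $y_0,\dots,y_k$ are nonconstant and distinct up to sign. Lemma 3 extends the independence to $s_{k+1}$.

Now apply Lemma 3 to the units of the data model and of the network together. By Lemma 2, $z=Oy_L+c$, and $OA_L$ has no zero column. Since $z$ is an affine combination of $x$ and the network's activations, every coordinate of $s_L$ is such an activation up to sign. The pre-activations of these units are the coordinates of $y_{L-1}$, up to sign. The same argument shows that the coordinates of $s_{L-1}$ occur as activations of earlier units, and we continue down to $s_1$. ∎

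## B Delayed Proofs

### B.1 Proof of Theorem 1

**Lean networks.** Let $|\xi|=1$ and $\xi^\top r=0$. The projector annihilates $\xi$. For a sub-vector this holds because $\xi$ is free. Otherwise, replacing $W$ by $W(I-\varepsilon\xi\xi^\top)$ would preserve the loss and lower $\Omega$ unless $W\xi=0$.

Suppose inductively that $\xi^\top h_l=0$ and that all reads after block $l$ annihilate $\xi$. Replacing $U_l$ by $(I-\varepsilon\xi\xi^\top)U_l$ changes nothing that is read later, so $\xi^\top U_l=0$. For $l\ge1$ this gives $\xi^\top h_{l-1}=0$. Replacing $V_l$ by $V_l(I-\varepsilon\xi\xi^\top)$ then changes nothing either, so $V_l\xi=0$. This completes the backward induction.

**Stationary points.** Let $g_l$ be the back-propagated gradient with respect to $h_l$. The chain rule and stationarity give

$$g_{l-1}=g_l+V_l^\top\delta_l,\qquad \lambda U_l=-\mathbb E\,g_l\phi_l^\top,\qquad \lambda V_l=-\mathbb E\,\delta_lh_{l-1}^\top.$$

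Let $p_l$ and $q_l$ be the $L^2$ norms of $\xi^\top h_l$ and $\xi^\top g_l/\lambda$. Put $a_l=\|\mathbb E\,\phi_l\phi_l^\top\|$ and $b_l=\lambda^{-2}\|\mathbb E\,\delta_l\delta_l^\top\|$. Cauchy–Schwarz gives

$$|U_l^\top\xi|\le\sqrt{a_l}\,q_l,\qquad |V_l\xi|\le\sqrt{b_l}\,p_{l-1}, \tag{6}$$

and hence

$$p_{l-1}\le p_l+a_lq_l,\qquad q_{l-1}\le q_l+b_lp_{l-1}.$$

For a sub-vector, $q_M=0$. A trainable projector is treated as a block that writes nothing, with $p_{M+1}=p_M$ and $q_{M+1}=a_{M+1}=0$.

For any $\tau>0$, the quantity $\max(p_l,\tau q_l)$ grows by a factor of at most $(1+a_l/\tau)(1+\tau b_l)$ in one backward step. Therefore

$$\max(p_l,\tau q_l)\le e^{a/\tau+\tau b}\,p_M.$$

Taking the infimum over $\tau$ in the bound on $p_l$ proves (2). If $p_M=0$, then all $p_l$ and $q_l$ vanish, and (6) proves the first assertion. ∎

**Remark.** At stationary points, the first assertion also holds when blocks depend smoothly on $h_{l-1}^\top h_{l-1}$, as with RMS normalization. The recursion for $g_{l-1}$ gains a term of the form $h_{l-1}S_l$, whose $\xi$-component vanishes once $\xi^\top h_{l-1}=0$.

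### B.2 Proof of Theorem 2

Let $U$ collect all writes, let $V$ collect all trainable reads, and let $\Pi$ project onto the free directions. For symmetric $S=\Pi S\Pi$, the loss is invariant under $(U,V)\mapsto(e^{\varepsilon S}U,Ve^{-\varepsilon S})$. Differentiating gives $\langle\nabla_U\mathcal L,SU\rangle=\langle\nabla_V\mathcal L,VS\rangle$. Gradient flow therefore conserves

$$Q=\Pi(UU^\top-V^\top V)\Pi.$$

At initialization, the columns of $[\Pi U,\Pi V^\top]$ are almost surely independent. By Sylvester's law of inertia, $Q$ has $n_w$ positive eigenvalues. Let $\gamma$ be the smallest of them. At all times $\Pi UU^\top\Pi\succeq Q$, so all $n_w$ singular values of $\Pi U$ are at least $\sqrt\gamma$. Since $\Pi r=\Pi U\phi$, where $\phi$ concatenates the features, we have $\phi=(\Pi U)^+\Pi r$. ∎

### B.3 Proof of Lemma 2

Write $y=y_L$. As in van den Oord et al. (2018), shuffle the $N$ candidates. The posterior probability that candidate $j$ is the positive is $\pi_j^*\propto\exp(-|y(x)-y(x_j)|^2/2)$. Defining $\pi$ in the same way from $z$, we obtain

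$$\mathcal L-\mathcal L^*=\mathbb E\,\mathrm{KL}(\pi^*\|\pi)\ge0.$$

Isometric copies of $y$ give equality. It remains to prove the statement about sequences, since a constant sequence then gives the converse.

Because $y$ is bounded, the $\pi_j^*$ are bounded below. So is the density of $(x,x_1,\dots,x_N)$ with respect to $\mu^{N+1}$. Put

$$\epsilon_j=|z(x)-z(x_j)|^2-|y(x)-y(x_j)|^2,\qquad\Delta=\epsilon_1-\epsilon_2,$$

and $t_j=(\sum_i\pi_i^*\epsilon_i-\epsilon_j)/2$. The $t_j$ have mean zero under $\pi^*$, so $\max_jt_j\ge c|\Delta|$ for a constant $c>0$. Thus

$$\mathrm{KL}(\pi^*\|\pi)=\log\Big(1+\sum_j\pi_j^*(e^{t_j}-1-t_j)\Big)\ge c'\min(\Delta^2,|\Delta|).$$

Hence $\Delta\to0$ in $L^1(\mu^3)$.

Center $z$ and $y$, and put $\kappa=\mathbb E|z|^2-\mathbb E|y|^2$. Averaging $\Delta$ over $x$ and $x_2$ gives the first limit below. Averaging over $x_2$ alone then gives the second:

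$$|z|^2-|y|^2-\kappa\to0,\qquad z(x)^\top z(x_1)-y(x)^\top y(x_1)\to0\qquad\text{in }L^1. \tag{7}$$

For uniformly bounded functions $\psi,\psi'$, it follows that

$$\mathbb E[z\psi]^\top\mathbb E[z\psi']-\mathbb E[y\psi]^\top\mathbb E[y\psi']\to0.$$

The covariance $\Sigma$ of $y$ is invertible by the first assertion of Lemma 4, whose proof does not use Lemma 2. Write $z=By+w$ with $\mathbb E\,wy^\top=0$. Taking $\psi,\psi'$ to be coordinates of $\Sigma^{-1}y$ gives $B^\top B\to I$.

Next take $\psi=\psi'$ to be $\operatorname{sign}(w_i)$ minus its $L^2$ projection onto the span of $y$. Then $\mathbb E[y\psi]=0$ and $\mathbb E[z_i\psi]=\mathbb E|w_i|$, so $w\to0$ in $L^1$. Consequently $|z|^2-|y|^2\to0$ in probability, and (7) forces $\kappa\to0$. Finally,

$$\mathbb E|w|^2=\mathbb E|z|^2-\mathbb E|By|^2\to0.$$

Take $O$ to be the polar factor of $B$. ∎

### B.4 Proof of Theorem 4

Let $\theta$ be lean, so that $z=Oy_L+c$. A unit in block $l$ has *time* $l$, and the columns of $U_0$ are writes at time $0$.

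Units of the MLP projector have time $M+1$. Their reads are the rows of $W$, and their outgoing weights are the columns of $W'$. For the other two projectors, the rows of $P$ or $W$ are *output reads*, also at time $M+1$. We call all reads and all writes into the stream, including the rows of $P$, *stream vectors*.

**Step 1: Every unit in use computes a true feature.**

If a unit is constant, we can shrink its outgoing weights and compensate in later biases. This changes $z$ by at most a translation, so those weights must be zero. If a unit has zero outgoing weights, we can shrink its read, so the read is zero too. Discard these units. Every remaining unit is nonconstant and has nonzero outgoing weights.

Divide the remaining units into classes whose pre-activations agree up to sign. Negating a unit's read, bias and outgoing weights changes neither $r$, $z$ nor $\Omega$. We may therefore assume that the pre-activations within a class are equal, and that they equal a coordinate of some $y_{k-1}$ whenever they agree with it up to sign. Such a class has *level* $k\in\{1,\dots,L\}$. Call the other classes *foreign*.

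By Lemma 3, each pre-activation and each coordinate of $z$ has a unique expansion in $1$, $x$ and the activations of the classes. Suppose that foreign classes exist, and choose one, $C$, whose first member occurs latest.

The coefficient of $C$ is zero in $z$ and in every pre-activation that has a level. It is also zero in every foreign pre-activation, as we see by expanding that pre-activation at the earliest member of its class. Multiplying all outgoing weights of $C$ by $1-\varepsilon$ thus preserves every pre-activation and $z$, and lowers $\Omega$. This contradicts leanness. Hence every unit has a level.

**Step 2: The network uses few directions.**

Members of one class at the same time have equal reads and equal outgoing weights. Otherwise, moving their reads, biases and outgoing weights toward their averages preserves the network's function and lowers $\Omega$. In particular, every unit of the MLP projector has level $L$, since a class of lower level has coefficient zero in $z$.

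For each read $v$, the row $v^\top U_0$ is zero or a row of $A_0$, by uniqueness of expansions. We can therefore shrink the restriction of $U_0$ to $\ker A_0$, so this restriction vanishes. We can also shrink the component of a trainable read orthogonal to all writes, so that component vanishes too.

There are at most $n$ classes. Hence the stream vectors span a space of dimension at most

$$w_0=d_0+(M+1)n\le D/2.$$

Divide the stream vectors into groups $0,\dots,L$. Group $k$ contains the writes of level-$k$ units and the reads of level-$(k+1)$ units. The columns of $U_0$ belong to group $0$, and the output reads belong to group $L$.

The stream just before time $t$ equals $\sum_kB_k(t)s_k$, where each column of $B_k(t)$ is a sum of group-$k$ writes made before $t$. Put $B_k=B_k(M+1)$. For a group-$k$ read $v$ at time $t$, uniqueness of expansions gives

$$v^\top B_j(t)=0\quad(j\ne k),\qquad v^\top B_k(t)=\text{the corresponding row of }A_k. \tag{8}$$

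For output reads, $A_L$ is replaced by $OA_L$.

**Step 3: No rewiring is cheaper.**

Call $\theta'$ a *rewiring* if it differs from $\theta$ only in trainable stream vectors, has the same pre-activations and embedding, and has stream vectors spanning at most $w_0$ dimensions. We claim that every rewiring satisfies $\Omega(\theta')\ge\Omega(\theta)$.

Since $D\ge2w_0$, there is an isometry $\iota$ from the span of the stream vectors of $\theta'$ into the orthogonal complement of those of $\theta$. Replace each stream vector $u$, with counterpart $u'$, by

$$u_\varepsilon=\sqrt{1-\varepsilon}\,u+\sqrt\varepsilon\,\iota u'.$$

Then $\langle u_\varepsilon,v_\varepsilon\rangle=(1-\varepsilon)\langle u,v\rangle+\varepsilon\langle u',v'\rangle$. Given the earlier activations, each pre-activation and each output read is affine in these inner products. By induction on time, all pre-activations and $z$ are unchanged.

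The images of the rows of $P$ remain orthonormal. An orthogonal map of the stream that tends to the identity as $\varepsilon\to0$ returns them to their prescribed positions. We obtain optimal networks tending to $\theta$ with penalty $(1-\varepsilon)\Omega(\theta)+\varepsilon\Omega(\theta')$. Local minimality proves the claim.

**Step 4: Give each group its own subspace.**

Let $R_k$ be the span of the group-$k$ writes, with one exception: for the sub-vector projector, let $R_L$ be the row space of $P$. Call every group other than this exceptional one *ordinary*. By Step 2, $\sum_k\dim R_k\le w_0$.

Place copies of the $R_k$ in mutually orthogonal subspaces of $\mathbb R^D$, leaving the row space of $P$ fixed. Define $\tilde\theta$ by projecting each group-$k$ vector onto $R_k$ and moving it to the corresponding copy.

Within a group, inner products between reads and writes are preserved, because one of the two vectors already lies in $R_k$. Between groups they become zero. By (8) and induction on time, $\tilde\theta$ is a rewiring.

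Projection does not increase norms, so Step 3 gives $\Omega(\tilde\theta)=\Omega(\theta)$. Thus **every group-$k$ vector already lies in $R_k$**, and $\tilde\theta$ is a cheapest rewiring. This has two consequences for each ordinary group.

**(i)** *Each group-$k$ write lies in the span of the later group-$k$ reads.* Otherwise, projecting it onto that span in $\tilde\theta$ would give a cheaper rewiring. In particular, the group-$k$ reads span $R_k$.

**(ii)** *The columns of $B_k$ span $R_k$.* Let $\xi\in R_k$ satisfy $\xi^\top B_k=0$. Suppose that all group-$k$ reads after time $t$ are orthogonal to $\xi$, which is vacuous for $t=M+1$. By (i), so are all group-$k$ writes at times $t$ or later. Hence $\xi^\top B_k(t)=0$. Removing the $\xi$-component of the group-$k$ reads at time $t$ in $\tilde\theta$ is then a rewiring, so these components vanish. By backward induction, $\xi$ is orthogonal to all group-$k$ reads, and therefore $\xi=0$.

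For the MLP projector, group $L$ has no reads. By (i) it has no writes either. Thus $B_L=0$, and all level-$L$ units have time $M+1$. In every case, $r=\sum_{k\le K}B_ks_k$.

**Step 5: The original subspaces are orthogonal.**

For the sub-vector projector, (8) gives $PB_j=0$ for $j<L$. By (ii), the exceptional space $R_L$ is orthogonal to the others.

For distinct ordinary groups $j$ and $k$, we show that every group-$k$ read $v$ is orthogonal to $R_j$. We use backward induction on the time $t$ of $v$, for all such pairs simultaneously.

By (8), $v^\top B_j(t)=0$. By (i), the columns of $B_j-B_j(t)$ lie in the span of the group-$j$ reads after time $t$. By the induction hypothesis, these reads are orthogonal to $R_k$, which contains $v$. Therefore $v^\top B_j=0$, and (ii) gives $v\perp R_j$.

Since the group-$k$ reads span $R_k$, we conclude that $R_j\perp R_k$. This proves part 1.

**Step 6: Count dimensions.**

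A unit of level $k\ge2$ needs an earlier unit of level $k-1$. Every level-$k$ unit therefore has time at least $k$.

Level-$L$ units have time at most $L+\nu$, by the definition of $\nu$. A unit of level $k<L$ has a nonzero write, so by (i) it is followed by a unit of level $k+1$. By downward induction, every level-$k$ unit has time in $[k,k+\nu]$. Such units exist by Lemma 4, so $\nu\ge0$.

For $k<L$, the group-$k$ reads thus occur at no more than $\nu+1$ times. By Lemma 4 and (8), together they produce every row of $A_k$. At one of these times $t$, the rows produced span at least $\operatorname{rank}(A_k)/(\nu+1)$ dimensions. By (ii),

$$\operatorname{rank}B_k=\dim R_k\ge\operatorname{rank}B_k(t)\ge\frac{\operatorname{rank}A_k}{\nu+1}.$$

Finally, suppose that all group-$k$ writes precede all group-$k$ reads. This holds for $k=0$, for $k=K$, and for every $k\le K$ when $\nu=0$. Then $B_k(t)=B_k$ in (8). The reads span $R_k$, which contains the range of $B_k$. Hence $B_k\zeta=0$ if and only if $v^\top B_k\zeta=0$ for every group-$k$ read $v$, and this holds if and only if $A_k\zeta=0$.

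This proves the statements about kernels, and with them part 2 for $k=K=L$. When the kernels agree, $B_ks_k$ and $y_k$ are affine functions of one another. Part 1 recovers each $B_ks_k$ from $r$ by orthogonal projection. By Lemma 4, the joint covariance of $s_0,\dots,s_K$ is nonsingular, so $\operatorname{rank}\operatorname{Cov}(r)=\sum_k\operatorname{rank}B_k$. ∎

### B.5 Proof of Proposition 1

Let $p=\nu+1$, $L=2$, $m=n_0=n_1=p$ and $n_2=d_0=1$. Take $A_0=I$, let $A_1$ have ones on and below the diagonal and zeros above it, and let $A_2$ be a row of ones. Use the sub-vector projector, a stream as wide as Theorem 4 requires, and $M=p+1$ blocks of widths $1,2,\dots,2,1$.

Consider the schedule that places unit $j$ of level 1 at time $j$ and unit $i$ of level 2 at time $i+1$. It attains $\mathcal L^*$ with every group-1 read and write equal to one unit vector, orthogonal to the other groups. That direction holds the running sum. Group 1 then costs $2p$.

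The encoder has $2p$ units, so by Lemma 4 every optimal network contains each true unit exactly once. In a network of least norm, (8) gives $\langle v_i,u_j\rangle=1$ for $j\le i$ in group 1. Therefore

$$\sum_i\big(|v_i|^2+|u_i|^2\big)=2p+\sum_i|v_i-u_i|^2.$$

The vectors of groups 0 and 2 can be reused in the schedule above, so minimality forces this cost to equal $2p$. Hence $v_i=u_i$, and these are unit vectors. Their pairwise inner products are $1$, so they coincide and $\operatorname{rank}B_1=1$. ∎

### B.6 Proof of Proposition 2

The loss (4) is invariant under isometries of $z$, and $\Omega$ is invariant under orthogonal maps of the stream. This proves part 1.

For part 2, take a singular value decomposition $W=O_1SO_2$. Rotating the stream by $O_2$ and dropping $O_1$ gives a diagonal projector with the same objective. The two minimum values therefore agree. In Theorem 4, the rows of $W$ span $R_L$, whose dimension is $\operatorname{rank}A_L=n_L$.

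For part 3, write $W=P$ in the sub-vector case. Without skip connections, $r$ lies in the range of $U_M$. Components of the columns of $U_M$ in $\ker W$ can be shrunk, so they vanish. Hence $r=W^+Wr$. For the sub-vector and linear projectors, $Wr=z=Oy_L+c$.

For the MLP projector, Lemma 3 shows that every class of nonconstant projector units other than those of level $L$ has coefficient zero in $z$. Constant units only translate $z$. Shrinking shows that all these units have zero outgoing weights, and then zero reads. Thus $Wr$, and with it $r$, is an affine function of $y_{L-1}$. ∎
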